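# Stationarity for the full objective in subsampled cubic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampled cubic regularization method of Gonçalves controls sampling errors only through function values, and its guarantees concern only subsampled gradients. We determine what this control implies for the full objective when the subsamples are uniformly random. With Lipschitz Hessians and value errors summable in mean, the iterates of the second-order variant reach a true gradient of expected norm $\epsilon$ in $\mathcal O(\epsilon^{-6})$ iterations, and the exponent 6 is sharp. For the first-order variant, the true gradient may diverge. Nevertheless, a final averaging phase, which uses only subsampled gradients, brings the second-order variant to the optimal bound $\mathcal O(\epsilon^{-3/2})$. No accuracy condition on gradients or Hessians is needed. We also obtain smaller sufficient sample sizes and, for bounded losses, a rule that finds them without variance estimates.

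## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x),\tag{1}$$

where the $f_i$ are possibly nonconvex functions with Lipschitz continuous Hessians and $f^*:=\inf f>-\infty$. For a subsample $\mathcal G\subset\{1,\dots,d\}$, let $f_{\mathcal G}$ be the average of the $f_i$ with $i\in\mathcal G$.

The Cubic Regularization Method (CRM) finds a point with $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations [12], which is optimal [2]. Many subsampled versions keep this bound; see [1, 4, 5, 9, 13, 16]. All such analyses known to us require gradient errors of the order of $\epsilon$ or of a squared step length, in mean or with high probability. For plain subsampling, this means about $\epsilon^{-2}$ components per iteration. Larger, relative errors are allowed in [10], with the weaker bound $\mathcal O(\epsilon^{-2})$. Variance reduction lowers the total number of component evaluations by using other estimators; see [5, 19].

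Gonçalves [7] follows a different route. His method moves from $x_t$ to $x_{t+1}$ by a CRM step for $f_{\mathcal G_t}$, and accepts the step by tests that involve only $f_{\mathcal G_t}$. The sole link with $f$ is a hypothesis on

$$\nu_t:=\max\{|f_{\mathcal G_t}(x_t)-f(x_t)|,\ |f_{\mathcal G_t}(x_{t+1})-f(x_{t+1})|\}.\tag{2}$$

If $\{\nu_t\}$ is summable, then $\|\nabla f_{\mathcal G_t}(x_{t+1})\|\le\epsilon$ occurs within $\mathcal O(\epsilon^{-3/2})$ iterations. This gradient is measured on the subsample that has just been fitted. To draw a conclusion about $\nabla f$, [7, Remark 2.8] also assumes that the gradient errors vanish.

We ask what the hypothesis on values alone implies for $\nabla f$. For uniformly random subsamples with $\sum_t\mathbb E\nu_t<\infty$, we prove the following bounds on the number of oracle calls needed to reach $\mathbb E\|\nabla f\|\le\epsilon$. As in [7], a call evaluates a subsampled function, gradient or Hessian.

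| Output | Bounded and Lipschitz Hessians | Lipschitz Hessians only |
|---|---|---|
| Iterate, first-order variant | $\epsilon^{-3}$ | may diverge |
| Iterate, second-order variant | $\epsilon^{-2}$ | $\epsilon^{-6}$ |
| Second-order variant with local averaging | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |

None of these exponents can be lowered. The last row is our main result. It puts no condition on the sample sizes, and it covers runs whose Hessian errors tend to infinity.

Several ideas come from earlier work. Mak, Morton and Wood [11] bound a true optimality gap by the mean of subsampled gaps, and our argument is a local, nonconvex counterpart of theirs. The averaging phase uses the stepsizes of [15], the passage from regret to averaged gradients of [6], and a self-bounding argument as in [14]. The slow drift in our examples is in the spirit of [3]. A related picture, in which noise across a valley hides progress along it, is developed for stochastic gradient descent in [18].

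Section 2 states the method and proves the optimal bound. Subsection 2.1 treats the iterates themselves, and Subsection 2.2 treats sample sizes. Section 3 contains the examples that prove sharpness, and Section 4 concludes.

## 2 Subsampled cubic regularization with local averaging

Our smoothness hypothesis is that of [7].

**(A1)** Each $\nabla^2f_i$ is $L$-Lipschitz continuous.

Fix constants $0<c\le M$ with $M\ge L$. We call $s$ a *first-order step* for a function $\phi$ at $x$, with *decrease* $\delta:=\phi(x)-\phi(x+s)$, if

$$\delta\ge c\|s\|^3\qquad\text{and}\qquad\|\nabla\phi(x+s)\|\le M\|s\|^2.\tag{3}$$

We call it a *second-order step* if, in addition,

$$\nabla^2\phi(x+s)\succeq-M\|s\|I.\tag{4}$$

Let $P_r$ be the projection onto the ball of radius $r$ centered at the origin.

**Algorithm 1 (Subsampled CRM with local averaging).**

**Step 0.** Choose $x_0\in\mathbb R^n$, integers $T,N\ge1$ and a radius $r>0$.

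**Step 1.** For $t=0,\dots,T-1$, choose a size $m_t$ and draw a subsample $\mathcal G_t$ of that size. Compute a second-order step $s_t$ for $f_{\mathcal G_t}$ at $x_t$, denote its decrease by $\delta_t$, and set $x_{t+1}:=x_t+s_t$.

**Step 2.** Draw $\tau\in\{0,\dots,T-1\}$ and set $z_1:=0$.

**Step 3.** For $j=1,\dots,N$, draw a subsample $\mathcal S_j$ of size $m_\tau$ and set

$$g_j:=\nabla f_{\mathcal S_j}(x_\tau+z_j),\qquad S_j:=\sum_{k\le j}\|g_k\|^2,\qquad z_{j+1}:=P_r\big(z_j-rS_j^{-1/2}g_j\big),$$

with $z_{j+1}:=z_j$ if $S_j=0$.

**Step 4.** Return $\hat x:=x_\tau+\frac1N\sum_{j=1}^Nz_j$.

We make two observations on Step 1.

(i) It includes the method of [7]. That method takes $\mathcal H\subset\mathcal G$ and $\sigma\ge2\sigma_0>0$, forms the model

$$\Phi(s):=\langle\nabla f_{\mathcal G}(x),s\rangle+\tfrac12\langle\nabla^2f_{\mathcal H}(x)s,s\rangle+\tfrac\sigma6\|s\|^3,$$

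and computes any trial step with

$$\Phi(s)\le0,\qquad\|\nabla\Phi(s)\|\le\theta\min\{\|s\|^2,\|\nabla f_{\mathcal G}(x)\|\}.\tag{5}$$

It doubles $\sigma$ and enlarges $\mathcal H$ until its acceptance tests hold. By [7, Lemmas 2.1 and 2.2], $T$ iterations use $\mathcal O(T)$ calls, and $\sigma$ stays below a constant $\bar\sigma$ depending only on $L$, $\sigma_0$ and $d/|\mathcal H_0|$. The tests give (3) with $c=\sigma_0/6$ and $M=\bar\sigma+\sigma_0+\theta+L$. The second-order variant in [7, Section 2.1] also enforces (4).

(ii) One may also minimize $\Phi$ globally, with $\mathcal H=\mathcal G$ and a fixed $\sigma\ge L$. By [12], this gives a second-order step with $c=\sigma/12$ and $M=3\sigma/2$, independently of $d$.

Let $\mathcal F_t$ be the history before $\mathcal G_t$ is drawn. It determines $x_t$ and $m_t$. We write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$ and assume the following throughout this section.

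**(A2)** Given $\mathcal F_t$, the set $\mathcal G_t$ is uniform among the subsets of size $m_t$. The draws in Steps 2 and 3 are uniform and use fresh randomness.

Some assumption on the sampling is necessary. For $f_{1,2}(x)=x^2/2\mp(x-1)$ and $\mathcal G_t\equiv\{1\}$, the run $x_t\equiv1$ has $\nu_t\equiv0$, although $f'(1)=1$.

Finally, fix $\kappa\in[0,1]$ and $K_0,K_1\ge0$ such that

$$K(x):=\max_i\|\nabla^2f_i(x)\|\le K_0+K_1\|x-x_0\|^\kappa\qquad\forall x.\tag{6}$$

This is no restriction, since (A1) gives (6) with $\kappa=1$, $K_0=K(x_0)$ and $K_1=L$. Bounded Hessians correspond to $\kappa=0$.

The first lemma shows that a function admitting a short second-order step is close to a convex quadratic. We write $H_+$ for the positive part of a symmetric matrix $H$.

**Lemma 2.1.** *Let $\nabla^2\phi$ be $L$-Lipschitz, and let $s$ be a second-order step for $\phi$ at $x$ with decrease $\delta$. Put $H:=\nabla^2\phi(x)$ and $A:=H_+$. Then*

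$$\|A-H\|\le2M\|s\|,\qquad\langle As,s\rangle\le7M\delta/c,\tag{7}$$

*and, for every $z\in\mathbb R^n$,*

$$\|\nabla\phi(x+z)-A(z-s)\|\le5M\|s\|^2+2M\|z\|^2.\tag{8}$$

*Proof.* By (4), $H\succeq-(M+L)\|s\|I$, which gives the first bound. Next, by (3),

$$\delta=-\langle\nabla\phi(x+s),s\rangle+\int_0^1t\langle\nabla^2\phi(x+ts)s,s\rangle\,dt\ge\tfrac12\langle Hs,s\rangle-\big(M+\tfrac L3\big)\|s\|^3.$$

Hence $\langle As,s\rangle\le2\delta+\frac{14}3M\|s\|^3\le7M\delta/c$.

For (8), expand both $\nabla\phi(x+z)$ and $\nabla\phi(x+s)$ around $x$. The left-hand side of (8) is then at most

$$\|\nabla\phi(x+s)\|+\tfrac L2(\|z\|^2+\|s\|^2)+2M\|s\|(\|z\|+\|s\|).$$

It remains to use (3) and $2\|s\|\|z\|\le\|s\|^2+\|z\|^2$. □

The next lemma is the core of the analysis. The steps in its statement are never computed by Step 3; only their existence matters.

**Lemma 2.2.** *Fix $x$ and $m$. For each subsample $\mathcal S$ of size $m$, let $s_{\mathcal S}$ be a second-order step for $f_{\mathcal S}$ at $x$. Suppose that the average of their decreases is at most $c\ell^3$. Then $\nabla^2f(x)\succeq-2M\ell I$, and Steps 3 and 4, run from $x$ with sample size $m$, give*

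$$\mathbb E\|\nabla f(\hat x)\|\le24M\Big(\frac{\ell^3}r+r^2\Big)+\frac{8K(x)r}N.\tag{9}$$

*Proof.* By (3), the average of $\|s_{\mathcal S}\|^3$ is at most $\ell^3$. Averaging the inequalities $\nabla^2f_{\mathcal S}(x)\succeq-2M\|s_{\mathcal S}\|I$ proves the first claim.

Write $K:=K(x)$, $A_j:=(\nabla^2f_{\mathcal S_j}(x))_+$ and $y_j:=s_{\mathcal S_j}$, and define

$$p_j:=A_j(z_j-y_j),\qquad q_j:=\langle p_j,z_j-y_j\rangle,\qquad e_j:=g_j-p_j.$$

Since $0\preceq A_j\preceq KI$, we have

$$\|p_j\|^2\le Kq_j,\qquad2\langle p_j,z_j\rangle=q_j+\langle A_jz_j,z_j\rangle-\langle A_jy_j,y_j\rangle\ge q_j-\langle A_jy_j,y_j\rangle.\tag{10}$$

Lemma 2.1 gives

$$\mathbb E\langle A_jy_j,y_j\rangle\le7M\ell^3,\qquad\mathbb E\|e_j\|\le\bar e:=5M\ell^2+2Mr^2.\tag{11}$$

For $\|y\|\le r$ and $S_j>0$, nonexpansiveness of $P_r$ yields

$$\langle g_j,z_j-y\rangle\le\frac{\sqrt{S_j}}{2r}\big(\|z_j-y\|^2-\|z_{j+1}-y\|^2\big)+\frac{r\|g_j\|^2}{2\sqrt{S_j}}.$$

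Indices with $S_j=0$ have $g_j=0$ and contribute nothing. Sum by parts, using $\|z_j-y\|\le2r$ and $\sum_j\|g_j\|^2/\sqrt{S_j}\le2\sqrt{S_N}$. Maximizing over $y$ then gives

$$r\Big\|\sum_jg_j\Big\|+\sum_j\langle g_j,z_j\rangle\le3r\sqrt{S_N}.$$

Let $Q:=\sum_j\mathbb Eq_j$, which is finite. Since $\sqrt{S_N}\le(\sum_j\|p_j\|^2)^{1/2}+\sum_j\|e_j\|$, we have $\mathbb E\sqrt{S_N}\le\sqrt{KQ}+N\bar e$. Together with (10) and (11), this implies

$$r\,\mathbb E\Big\|\sum_jg_j\Big\|\le3r\sqrt{KQ}-\tfrac12Q+4rN\bar e+\tfrac72NM\ell^3.\tag{12}$$

Given the earlier draws, the mean of $g_j$ is $\nabla f(x+z_j)$. The conditionally centered $p_j$ are orthogonal martingale differences, and the centered $e_j$ have expected norm at most $2\bar e$. Thus

$$\mathbb E\Big\|\sum_j\big(g_j-\nabla f(x+z_j)\big)\Big\|\le\sqrt{KQ}+2N\bar e.\tag{13}$$

Combining (12) and (13) with $4r\sqrt{KQ}-Q/2\le8Kr^2$, we obtain

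$$\mathbb E\Big\|\frac1N\sum_j\nabla f(x+z_j)\Big\|\le\frac{8Kr}N+6\bar e+\frac{7M\ell^3}{2r}.$$

Expand each gradient in this average around $\hat x$. The linear terms cancel, so the average differs from $\nabla f(\hat x)$ by at most $\frac L{2N}\sum_j\|x+z_j-\hat x\|^2\le Lr^2/2$. Now (9) follows from $\ell^2\le\frac23\ell^3/r+\frac13r^2$. □

Our bounds depend on the run only through

$$R_T:=\Big(\frac1{cT}\sum_{t=0}^{T-1}\mathbb E\delta_t\Big)^{1/3},\qquad K_T:=K_0+K_1(TR_T)^\kappa.$$

**Lemma 2.3.** *Even if Step 1 uses only first-order steps, we have $\mathbb E\|s_\tau\|^3\le R_T^3$, $\mathbb EK(x_\tau)^3\le K_T^3$, and*

$$cTR_T^3\le f(x_0)-f^*+2\sum_{t=0}^{T-1}\mathbb E\nu_t.\tag{14}$$

*Proof.* The first bound follows from (3). Since $\|x_\tau-x_0\|^3\le T^2\sum_{t<T}\|s_t\|^3$, we get $\mathbb E\|x_\tau-x_0\|^3\le(TR_T)^3$. The second bound then follows from (6) and the inequalities of Minkowski and Jensen. For (14), sum $\delta_t\le f(x_t)-f(x_{t+1})+2\nu_t$, as in [7, Lemma 2.3]. □

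**Theorem 2.4 (Stationarity for the full objective).** *The output of Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(\hat x)\|\le24M\Big(\frac{R_T^3}r+r^2\Big)+\frac{8K_Tr}N,\qquad\mathbb E\big[-\lambda_{\min}(\nabla^2f(\hat x))\big]_+\le M(2R_T+r).$$

*Proof.* Put $\ell_t:=(\mathbb E_t\delta_t/c)^{1/3}$, so that $\mathbb E\ell_\tau^3=R_T^3$. Condition on $\tau=t$ and on $\mathcal F_t$.

Every subsample of size $m_t$ has positive probability in Step 1, and therefore admits a second-order step at $x_t$. Choose one of least decrease. It exists because, by (3) and (4), the steps whose decrease is at most a given number form a compact set. By (A2), the average of these least decreases is at most $c\ell_t^3$.

Lemma 2.2 therefore gives (9) with $x=x_t$ and $\ell=\ell_t$. Since $\|\hat x-x_t\|\le r$, it also gives $\nabla^2f(\hat x)\succeq-M(2\ell_t+r)I$. Take expectations and apply Lemma 2.3. □

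**Corollary 2.5.** *Assume that $V:=\sum_{t\ge0}\mathbb E\nu_t<\infty$. Take $r=T^{-1/3}$ and $T^{(1+2\kappa)/3}\le N\le T$; the choice $N=T$ is always valid. Then*

$$\mathbb E\|\nabla f(\hat x)\|\le CT^{-2/3},\qquad\mathbb E\big[-\lambda_{\min}(\nabla^2f(\hat x))\big]_+\le CT^{-1/3},$$

*where $C$ depends only on $c$, $M$, $K_0$, $K_1$, $V$ and $f(x_0)-f^*$. Hence, with Step 1 implemented as in (i) or (ii), these expectations fall below $\epsilon_g$ and $\epsilon_H$ after $\mathcal O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ calls.*

*Proof.* By (14), $R_T=\mathcal O(T^{-1/3})$ and $K_T=\mathcal O(T^{2\kappa/3})$. Substitute these bounds into Theorem 2.4. □

**Remark 2.6.** The exponent $3/2$ is optimal. Already for $d=1$, where $\nu_t\equiv0$, every randomized method needs $\Omega(\epsilon^{-3/2})$ calls on some problem of sufficiently large dimension [2]. With bounded Hessians, the averaging phase uses only $\mathcal O(\epsilon^{-1/2})$ of the $\mathcal O(\epsilon^{-3/2})$ calls.

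### 2.1 Iteration-complexity and global convergence of the iterates

We now examine what Step 1 achieves without the averaging phase.

**Theorem 2.7.** *Run Step 1 indefinitely and assume that $\sum_t\mathbb E\nu_t<\infty$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run.*

*(a) With first-order steps, $\mathbb E\|\nabla f(x_\tau)\|\le K_TR_T+2MR_T^2=\mathcal O(T^{(2\kappa-1)/3})$.*

*(b) With second-order steps, $\mathbb E\|\nabla f(x_\tau)\|\le(7MK_TR_T^3)^{1/2}+5MR_T^2=\mathcal O(T^{-(3-2\kappa)/6})$.*

*(c) With second-order steps, almost surely every limit point $\bar x$ of $\{x_t\}$ satisfies $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)\succeq0$.*

*Proof.* By (A2), $\|\nabla f(x_t)\|\le\mathbb E_t\|\nabla f_{\mathcal G_t}(x_t)\|$. For a first-order step, (A1) and (3) give

$$\|\nabla f_{\mathcal G_t}(x_t)\|\le K(x_t)\|s_t\|+2M\|s_t\|^2.$$

For a second-order step, Lemma 2.1 with $z=0$ and $\|As\|^2\le\|A\|\langle As,s\rangle$ give

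$$\|\nabla f_{\mathcal G_t}(x_t)\|\le\big(7MK(x_t)\delta_t/c\big)^{1/2}+5M\|s_t\|^2.$$

Parts (a) and (b) follow from the Cauchy–Schwarz inequality and Lemma 2.3.

For (c), let $\ell_t$ be as in the proof of Theorem 2.4. By (14), $\sum_t\ell_t^3$ has finite mean, so $\ell_t\to0$ almost surely. The last display gives $\|\nabla f(x_t)\|\le(7MK(x_t)\ell_t^3)^{1/2}+5M\ell_t^2$, and Lemma 2.2 gives $\nabla^2f(x_t)\succeq-2M\ell_tI$. Pass to the limit along a convergent subsequence. □

### 2.2 Sample size analysis

The hypothesis on $\nu_t$ concerns the run and is hard to check in advance. Theorem 2.4 only needs a bound on $R_T$, and this can also be obtained from the problem data. The gradient error then enters in a norm that discounts directions of high curvature.

**Lemma 2.8.** *Assume that $c\ge L$, and let $\lambda>0$. Define*

$$e:=\nabla f_{\mathcal G_t}(x_t)-\nabla f(x_t),\qquad\zeta:=\|\nabla^2f_{\mathcal G_t}(x_t)-\nabla^2f(x_t)\|,\qquad W:=(\nabla^2f(x_t))_++\lambda I.$$

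*Then*

$$f(x_t)-f(x_{t+1})\ge\frac{\delta_t}2-\mathcal E_t,\qquad\mathcal E_t:=\frac{27M}c\langle W^{-1}e,e\rangle+\frac{22}{c^2}(\zeta+\lambda)^3.\tag{15}$$

*Proof.* Drop the index $t$, and put $\ell:=(\delta/c)^{1/3}\ge\|s\|$. The Hessian of $f-f_{\mathcal G}$ is $2L$-Lipschitz and $L\|s\|^3\le\delta$. Hence

$$f(x)-f(x+s)\ge\tfrac23\delta-|\langle e,s\rangle|-\tfrac12\zeta\ell^2.$$

By (7), $\nabla^2f(x)\succeq-(2M\ell+\zeta)I$. With $A:=(\nabla^2f_{\mathcal G}(x))_+$, it follows that

$$W\preceq\nabla^2f(x)+(2M\ell+\zeta+\lambda)I\preceq A+(2M\ell+2\zeta+\lambda)I.$$

Thus $\langle Ws,s\rangle\le9M\ell^3+(2\zeta+\lambda)\ell^2$, and Young's inequality gives

$$|\langle e,s\rangle|\le\frac{c\langle Ws,s\rangle}{108M}+\frac{27M}c\langle W^{-1}e,e\rangle\le\frac\delta{12}+\frac{(2\zeta+\lambda)\ell^2}{108}+\frac{27M}c\langle W^{-1}e,e\rangle.$$

The terms in $\ell^2$ total at most $(\zeta+\lambda)\ell^2\le c\ell^3/12+22(\zeta+\lambda)^3/c^2$. This proves (15). □

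Let $X$ be a fixed set containing the iterates, and let $\Sigma(x)$ be the covariance matrix of $\nabla f_i(x)$ for a uniform index $i$. Define

$$\mathcal N_T:=\sup_{x\in X}\operatorname{tr}\Big[\Sigma(x)\big((\nabla^2f(x))_++T^{-1/3}I\big)^{-1}\Big],\qquad\varsigma:=\sup_{x\in X}\max_i\|\nabla^2f_i(x)-\nabla^2f(x)\|,$$

and

$$\bar m:=1+\mathcal N_TT+\varsigma^2T^{2/3}\log(2n).$$

The number $\mathcal N_T$ is analogous to the effective dimension in ridge regression [20].

**Corollary 2.9.** *Assume that $c\ge L$, and let $B>0$. There are $\lambda_0\in(0,1]$ and $C_B\ge1$, depending only on $B$, $c$ and $M$, such that, with $\lambda=\lambda_0T^{-1/3}$,*

$$m_t\ge m^*:=\min\{d,C_B\bar m\}\quad\Longrightarrow\quad\mathbb E_t\mathcal E_t\le B/T.\tag{16}$$

*If $m_t\ge m^*$ for all $t<T$, the conclusions of Corollary 2.5 hold with $B$ in place of $V$ and no hypothesis on $\nu_t$.*

*Proof.* The covariance of $e$ is at most $\Sigma(x_t)/m_t$, so $\mathbb E_t\langle W^{-1}e,e\rangle\le\mathcal N_T/(\lambda_0m_t)$. The matrix Hoeffding inequality [17, Theorem 1.3], which remains valid without replacement by [8], gives

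$$\mathbb P(\zeta\ge y\mid\mathcal F_t)\le2n\exp\big(-m_ty^2/(8\varsigma^2)\big).$$

Integrating, $\mathbb E_t\zeta^3=\mathcal O\big((\varsigma^2\log(2n)/m_t)^{3/2}\big)$. Both errors vanish if $m_t=d$. Choosing first $\lambda_0$ small and then $C_B$ large proves (16).

Summing (15) now gives $cTR_T^3\le2(f(x_0)-f^*)+2B$, which replaces (14). □

**Remark 2.10.** For $T$ of order $\epsilon^{-3/2}$, the sample size is $\mathcal O(1+\mathcal N_T\epsilon^{-3/2}+\varsigma^2\epsilon^{-1}\log(2n))$. Since $\mathcal N_T\le T^{1/3}\sup_X\operatorname{tr}\Sigma$, the gradient term is never of larger order than the usual $\epsilon^{-2}$ of [5, 16]. It is $\mathcal O(\epsilon^{-3/2})$ whenever $\mathcal N_T$ stays bounded. For example, $\Sigma\preceq\mu(\nabla^2f)_+$ on $X$ implies $\mathcal N_T\le\mu n$.

The decreases $\delta_t$ are observed during the run. For bounded losses, they can be used to select the sample size without knowing $\mathcal N_T$ or $\varsigma$.

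**Theorem 2.11 (Adaptive sample size).** *Assume that $0\le f_i\le B$ for all $i$. Start with $m_0=1$. Double the sample size, capped at $d$, whenever the decreases accumulated at the current size reach $16B$. Take $N=T$ and $r=(T^{-1}\log(2d))^{1/3}$. Then*

$$\mathbb E\|\nabla f(\hat x)\|=\mathcal O(r^2),\qquad\mathbb E\big[-\lambda_{\min}(\nabla^2f(\hat x))\big]_+=\mathcal O(r),$$

*with constants depending only on $B$, $c$, $M$ and $K(x_0)$. If $c\ge L$, then also $\mathbb E\max_{t<T}m_t\le4m^*$.*

*Proof.* Call the iterations that share a sample size a stage. Since $\delta_t\le B$, the decreases in a stage total at most $17B$. At size $d$ they telescope to at most $B$, so that stage is never completed. Hence $\sum_t\delta_t\le17B(1+\lceil\log_2d\rceil)$ on every run, and $R_T=\mathcal O(r)$. Theorem 2.4 with $\kappa=1$ gives the first two bounds.

Now let $c\ge L$, and consider a stage of size at least $m^*$. Whether iteration $t$ belongs to it is determined by $\mathcal F_t$. By (15) and (16), given the history at its start, its expected total decrease is at most $2B+2B$. By Markov's inequality, it is completed with conditional probability at most $1/4$. The first such stage has size at most $2m^*$. Therefore $\mathbb E\max_{t<T}m_t\le2m^*\sum_{j\ge0}2^j4^{-j}=4m^*$. □

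## 3 Worst-case examples

We now prove that the exponents in Theorem 2.7 are sharp for every $\kappa\in[0,1]$. Both examples have two components $f_\xi$, indexed by $\xi=\pm1$, and use subsamples of size one. Their conclusions hold for every sequence of subsamples.

Fix $\eta\in(0,1/3)$. For $x=(u,v,w)\in\mathbb R^3$, put

$$\rho:=(1+\|x\|^2)^{1/2},\qquad h:=u^{-(1+\eta)/2}\quad(u>0).$$

Each component will be a sum of terms $\rho^\gamma p(x)$, where $p$ is a monomial and $\gamma+\deg p\le2+\kappa$. The derivatives of order $k$ of such a term are $\mathcal O(\rho^{2+\kappa-k})$. Hence (A1) and (6) hold.

Asymptotic notation refers to $u\to\infty$ and is uniform in the other variables. The symbol $\asymp$ means equality up to positive constant factors. We use two elementary facts. First, within a bounded distance of $(u,0,0)$,

$$\nabla\rho^{-\eta}=-\eta h^2\big((1,0,0)+o(1)\big).\tag{17}$$

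Second, if $u_0\ge1$ and $u_{t+1}-u_t\asymp u_t^{-(1+\eta)/2}$, then the increments of $u_t^{(3+\eta)/2}$ are $\asymp1$, and so

$$u_t\asymp(t+1)^{2/(3+\eta)}.\tag{18}$$

**Theorem 3.1.** *Let $\alpha:=(3+2\kappa)/4+\eta$ and*

$$f_\xi(x):=\rho^{-\eta}+\tfrac12\rho^\kappa\big[(v-\xi\rho^{-\alpha})^2+\xi(v-\xi\rho^{-\alpha})w+w^2\big].$$

*Given $c$ and $M$, there are $x_0$ and $C,C'>0$ such that every run of first-order steps, and hence every run of second-order steps, satisfies*

$$\sum_t\nu_t\le C',\qquad\|\nabla f(x_t)\|\ge C(t+1)^{-(3-2\kappa)/6-\eta}\quad\forall t\ge0.$$

*For large $t$, the same gradient bound holds throughout the convex hull of $\{x_k:t/2\le k\le t\}$.*

*Proof.* Put $a:=u^{-\alpha}$ and $b:=u^\kappa a$. Then

$$a=o(h),\qquad h^2=o(b),\qquad ab=u^{-3/2-2\eta}=o(h^3).$$

The function $\psi:=f_\xi-\rho^{-\eta}$ is nonnegative. Suppose that $|v|,|w|\le2a$ at $x$, and let $s$ be a first-order step for $f_\xi$, leading to $x^+=(u^+,v^+,w^+)$. We have $\psi(x)=\mathcal O(ab)$ and $f_\xi(x)=o(1)$. Since $f_\xi>0$, (3) gives $\|s\|=o(1)$. Then (3) and (17) give

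$$c\|s\|^3\le\eta h^2\big(u^+-u+o(\|s\|)\big)+o(h^3).\tag{19}$$

In particular, $\|s\|=\mathcal O(h)$, and (3) and (17) imply $\nabla\psi(x^+)=\mathcal O(h^2)$.

Let $y=(y_1,y_2):=(v^+-\xi\rho(x^+)^{-\alpha},\,w^+)$. Direct differentiation gives

$$\nabla\psi(x^+)=\tfrac12u^\kappa\big[(0,\ 2y_1+\xi y_2,\ \xi y_1+2y_2)+o(\|y\|)\big].\tag{20}$$

This vector has norm at least $u^\kappa\|y\|/3$ for large $u$. Hence $u^\kappa\|y\|=\mathcal O(h^2)=o(b)$, which means that

$$v^+=\xi a(1+o(1)),\qquad w^+=o(a).\tag{21}$$

Moreover, the first coordinate in (20) is $o(h^2)$, so $\partial_uf_\xi(x^+)=-\eta h^2(1+o(1))$. By (3), $\|s\|\asymp h$. Returning to (19), we find that $u^+-u$ is positive and $\asymp h$.

Take $x_0=(U,U^{-\alpha},0)$ with $U$ large. By induction, these estimates hold at every iteration, and so does (18). Averaging the two components gives

$$f=\rho^{-\eta}+\tfrac12\rho^\kappa\big(v^2+w^2-\rho^{-\alpha}w+\rho^{-2\alpha}\big),\qquad f_\xi-f=\tfrac12\xi\rho^\kappa v(w-2\rho^{-\alpha}).\tag{22}$$

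Therefore $\nu_t=\mathcal O(ab)=\mathcal O\big((t+1)^{-(3+4\eta)/(3+\eta)}\big)$, which is summable.

At any point with $v=\mathcal O(a)$ and $w=o(a)$, (22) gives $\partial_wf=-\frac12b(1+o(1))$. By (21), this applies to the iterates. By (18), it also applies to the stated convex hull, on which $u\asymp u_t$. Finally, $b=u^{-(3-2\kappa)/4-\eta}$, and (18) gives the claimed bound. □

**Remark 3.2.** Take $\kappa=1$ and $\eta$ small. By (22), the gradient and Hessian errors at $x_t$ are at least of order $b$ and $u$, that is, roughly $t^{-1/6}$ and $t^{2/3}$. The usual accuracy conditions would require roughly $\|s_t\|^2\approx t^{-2/3}$ and $\|s_t\|\approx t^{-1/3}$. Corollary 2.5 applies nonetheless.

**Remark 3.3.** The last sentence of [7, Corollary 2.6] states the bound $\mathcal O(\epsilon^{-3/2})$ for $\nabla f_{\mathcal G_t}(x_t)$, whereas its proof concerns $\nabla f_{\mathcal G_t}(x_{t+1})$. The index matters. With the alternating choice $\xi_t=(-1)^{t+1}$, (21) and the computation in (20) give $\|\nabla f_{\mathcal G_t}(x_t)\|\ge b/2$ for every $t$. That statement should therefore be read with $x_{t+1}$.

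The second example shows what can happen without the curvature test (4).

**Theorem 3.4.** *Let*

$$f_\xi(x):=\rho^{-\eta}+\tfrac12\rho^{2\kappa-1}w^2+\rho^\kappa(\rho^{-1/2-\eta}-\xi v)w.$$

*For any $\sigma_0,\theta>0$, there are $x_0$, $C>0$ and a choice of trial steps satisfying (5) such that the first-order method of [7] has*

$$\nu_t=0,\qquad\|\nabla f(x_t)\|\ge C(t+1)^{(2\kappa-1)/3-\eta}\quad\forall t\ge0.$$

*In particular, $\|\nabla f(x_t)\|\to\infty$ when $\kappa=1$. When $\kappa=0$, the gradient bound holds at every point within distance one of $x_t$.*

*Proof.* Completing the square in $w$ gives $f\ge\rho^{-\eta}-\frac12\rho^{-2\eta}>0$. On the plane $w=0$, both components equal $\rho^{-\eta}$. We keep the iterates in this plane, so that $\nu_t=0$.

Put $a:=u^{-1/2-\eta}=o(h)$, and let $x=(u,v,0)$ with $|v|\le2a$. Here $\mathcal H=\mathcal G=\{\xi\}$. For $\sigma\in[2\sigma_0,\bar\sigma]$, choose

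$$s=(s_u,s_v,0):=\big(h\sqrt{2\eta/\sigma},\ \xi\rho^{-1/2-\eta}-v,\ 0\big).$$

On the plane, $\partial_wf_\xi$ equals $\gamma:=\rho^\kappa(\rho^{-1/2-\eta}-\xi v)$. At $x$ we have

$$\gamma=\xi\rho^\kappa s_v,\qquad\partial_u\gamma=\mathcal O(a),\qquad\partial_v\gamma=-\xi\rho^\kappa+\mathcal O(a).$$

Hence the third coordinate of $\nabla\Phi(s)$ is $\gamma+s_u\partial_u\gamma+s_v\partial_v\gamma=\mathcal O(ah)=o(h^2)$.

The $(u,v)$ block of $\nabla^2f_\xi(x)$ is $\mathcal O(h^2/u)$, and $\frac\sigma2\|s\|s=\eta h^2((1,0,0)+o(1))$. By (17), the other two coordinates of $\nabla\Phi(s)$ are also $o(h^2)$. In addition,

$$\Phi(s)=-\tfrac23\eta h^2s_u+o(h^3)<0,\qquad\|s\|^2\asymp h^2,\qquad\|\nabla f_\xi(x)\|\ge\tfrac12\eta h^2.$$

Thus (5) holds for large $u$, uniformly in $\sigma$.

Start from $x_0=(U,0,0)$ with $U$ large. Whichever trial step is accepted, $u$ increases by an amount $\asymp h$ and the condition $|v|\le2a$ is preserved. So (18) holds, and

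$$\partial_wf(x_t)=\rho^{\kappa-1/2-\eta}\asymp(t+1)^{(2\kappa-1-2\eta)/(3+\eta)}.$$

The last exponent is at least $(2\kappa-1)/3-\eta$. If $\kappa=0$, then $\partial_wf=\rho^{-1/2-\eta}+\mathcal O(\rho^{-1})$ within distance one of $x_t$, which proves the final claim. □

Since $\|\hat x-x_\tau\|\le r\le1$ in Corollary 2.5, the final claim shows that (4) cannot be dropped from that corollary, even with bounded Hessians and $\nu_t\equiv0$.

## 4 Final remarks

Under uniform sampling, the value hypothesis of [7], taken in mean, is enough to find approximate first- and second-order stationary points of the full objective at the rates of the exact CRM. The iterates do not achieve the optimal gradient rate, and neither do their tail averages. A local averaging phase does, provided that the steps pass the curvature test. The same analysis gives sample sizes governed by curvature-weighted noise and, for bounded losses, an adaptive rule that removes the hypothesis at the cost of a logarithmic factor.

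Our complexity bounds hold in expectation and concern oracle calls and sample sizes. We do not claim to improve the worst-case component counts of variance-reduced methods, and we have not tested the method numerically.
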